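\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\QED}{\mbox{$\Box$}}

\begin{document}

\title{A Short Proof of the Tree Convexity Theorem\\ for Constraint Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Yap proved that a tree convex constraint network of arity at most $r$
is globally consistent once it is strongly $(2(r-1)+1)$-consistent. In this
paper, we derive the theorem from the definitions by a single move. If a value
violates a constraint, the nearest value allowed by that constraint satisfies
strictly more constraints. The proof has no induction, no rooting of the tree
and no case analysis, and it quotes no intersection theorem. It uses only the
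uniqueness of paths in a tree. The move is the classical passage to a gate, and
our contribution is to reduce the whole proof to one use of it. We also give
short proofs of their theorem on strongly $((m+1)(r-1)+1)$-consistent networks
that are weakly $m$-tight at that level, and of their lower bound on the number
of tight constraints in a network that is weakly tight at level $2$ and has no
tight unary constraint.
\end{abstract}

\section{Introduction}

One way to solve a constraint network is to give values to its variables one at
a time, respecting the constraints among the variables treated so far. Local
consistency guarantees that a few assigned variables never block the next one.
Global consistency gives the same guarantee for any number of assigned
variables, and so removes all backtracking. The question behind this paper is:
\begin{quote}
When the constraints are convex, why should a guarantee about a few variables
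hold for all of them?
\end{quote}

Several properties of a network are known to close the gap between the two
notions. Freuder (1982) uses the shape of the constraint graph, and Dechter
(1992) the size of the domains. Montanari (1974) treats monotone constraints,
and van Beek and Dechter (1995, 1997) treat row convex and tight constraints.
Zhang and Yap (2006) introduce \emph{tree convex} constraints, for which the
values allowed to a variable always form a subtree of a fixed tree. Their Tree
Convexity theorem, which we take as the main theorem of their paper, says that
strong $(2(r-1)+1)$-consistency implies global consistency for tree convex
networks of arity at most $r$. It underlies the tractable classes of Zhang and
Freuder (2008) and of Kong, Li, Li, and Long (2017).

The proofs of the theorem known to us first establish, or quote, the
\emph{Helly property} of subtrees: finitely many pairwise intersecting subtrees
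of a tree have a common vertex. Zhang and Yap obtain it from three propositions
on rooted trees and carry it over to networks by a lifting lemma. Kong, Li, and
Sioutis (2017) also handle tree convex constraints through the Helly property.

We argue directly with the values of the variable to be assigned. The following
sketch is almost the entire proof. Suppose a value violates a constraint $c$,
and move it along the tree just far enough to satisfy $c$. No satisfied
constraint $d$ is lost. Indeed, local consistency gives a value allowed by both
$c$ and $d$, and the move stays on the path to that value, all of which $d$
allows. So a value that satisfies the most constraints satisfies all of them.

The end point of this move is called a \emph{gate} in metric geometry (Goldman
\& Witzgall, 1970; Dress \& Scharlau, 1987), and that theory is the closest
earlier work. It is known there that passing to the gate in one gated set does
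not leave a second gated set that meets it, and that gated sets have the Helly
property (see van de Vel, 1993). We claim no new fact about trees. What we
offer is a proof of the consistency theorem in which this one move, justified
on the spot, replaces all the other steps. We have not found the argument in
the literature on constraints, although as a proof of the Helly property it may
well be folklore.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:convex} proves
the Tree Convexity theorem and compares the proof with the known ones.
Section~\ref{sec:tight}, which is independent of it, shortens the proofs of two
results of Zhang and Yap on tightness. Section~\ref{sec:revisited} treats
relational consistency, and Section~\ref{sec:conclusion} concludes. No proof
below depends on a cited result.

\section{Preliminaries}
\label{sec:prelim}

A \emph{constraint network} $\R$ has $n$ variables, a finite non-empty domain
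$D_x$ for each variable $x$, and finitely many constraints. A constraint is a
relation on the domains of a set of variables, its \emph{scope}. The size of
the scope is the \emph{arity}. An instantiation of a set $Y$ of variables is
\emph{consistent} if it satisfies every constraint whose scope lies in $Y$.

The network is \emph{$k$-consistent} if every consistent instantiation of $k-1$
variables extends consistently to each further variable. It is \emph{strongly
$k$-consistent} if this holds at each of the levels $1,\ldots,k$, and
\emph{globally consistent} if it holds at all levels.

Let $\bar a$ be a consistent instantiation of $Y$, and let $x\notin Y$. A
constraint is \emph{relevant} if its scope contains $x$ and lies in
$Y\cup\{x\}$. We say that a value $v\in D_x$ \emph{satisfies} a relevant
constraint $c$ if $(\bar a,v)$ does. These values form the \emph{extension set}
$E_c$. Global consistency thus asks that, for every such $\bar a$ and $x$, some
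value satisfy all the relevant constraints.

If all arities are at most $r$ and $\R$ is strongly $(t(r-1)+1)$-consistent,
then
\begin{equation}
\text{any $t$ or fewer relevant constraints are satisfied by a common value.}
\tag{$*$}
\end{equation}
Indeed, these constraints involve at most $t(r-1)$ variables of $Y$. The
restriction of $\bar a$ to those variables is consistent, so it extends
consistently to $x$.

\section{From Local to Global Consistency for Tree Convex Constraints}
\label{sec:convex}

In this section, we prove Theorem~1 of Zhang and Yap (2006) under its original
hypotheses. Paths have no repeated vertices, and a \emph{tree} is a graph in
which any two vertices are joined by exactly one path.

\subsection{The Theorem and Its Proof}

The extension sets \emph{of a constraint} are the sets of values it allows to
one variable of its scope when the others are instantiated in some way.

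\begin{definition}[Zhang \& Yap, 2006]
A network is \emph{tree convex} if the union of its domains carries a tree $\T$
such that every non-empty extension set of every constraint is the vertex set
of a subtree of $\T$.
\end{definition}

\begin{theorem}[Tree Convexity]
\label{th:convex}
A tree convex network whose constraints have arity at most $r$ is globally
consistent if it is strongly $(2(r-1)+1)$-consistent.
\end{theorem}

\noindent{\bf Proof.}
Fix a consistent instantiation $\bar a$ and a new variable $x$, so that $(*)$
holds with $t=2$. Choose $v\in D_x$ satisfying as many relevant constraints as
possible, and suppose that it violates one of them, $c$. By $(*)$, $E_c$ is not
empty. Let $w$ be a vertex of $E_c$ nearest to $v$ in $\T$.

Let $d$ be any relevant constraint that $v$ satisfies. By $(*)$, some value $u$
satisfies both $c$ and $d$. The path from $v$ to $w$ meets $E_c$ only in $w$,
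so continuing it inside the subtree $E_c$ gives a path from $v$ to $u$ through
$w$. The subtree $E_d$ also contains a path from $v$ to $u$, and $\T$ has only
one. Hence $w\in E_d$.

Thus $w$ satisfies $c$ and every relevant constraint that $v$ satisfies,
contrary to the choice of $v$.~\QED

\begin{example}
Let $\T$ have the edges $12$, $23$, $24$ and $45$, and let the extension sets
be $\{1,2,4\}$, $\{2,3,4\}$ and $\{4,5\}$. The value $1$ lies only in the first
set. The nearest value in the second set is $2$, which lies in the first two.
From $2$, the nearest value in the third set is $4$, which lies in all three.
\end{example}

\subsection{Comparison with the Known Proofs}

The published proof shows that an intersection of subtrees is a tree, that a
non-empty intersection of two rooted subtrees contains one of their roots (by
assembling a circuit from four paths), and that it contains the deeper root. It
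then selects the deepest root of all. One can do better by combining $(*)$ with
a short standard proof of the Helly property, so these are the proofs to
compare with. Written out in full, they have the following steps.

\begin{enumerate}
\item \emph{Deepest root} (the argument of Zhang and Yap, streamlined). Root
$\T$, and show that the top vertex of a subtree lies on the path from the root
to each vertex of that subtree. Choose the deepest top. Apply the first step to
its subtree and again to any other, and compare the positions of the two tops
on a common path.

\item \emph{Medians} (Golumbic, 1980; formalized by Enright \& Rudnicki, 2008).
Show that the three paths joining three vertices share a vertex. Then use
induction on the number of sets, taking a common vertex from each of three
smaller families.

\item \emph{Leaf deletion} (folklore). Show that $\T$ has a leaf, and use
induction on $\T$. Treat separately the case where some set consists of that
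leaf. Otherwise delete the leaf, and check that the sets remain connected and
pairwise intersecting.

\item \emph{Edge orientation} (folklore). Let each vertex point towards a set
that misses it. Show, by counting edges or following the pointers, that two
adjacent vertices point at each other. Then show that their edge separates the
two sets.
\end{enumerate}

The first of these is the nearest to ours. Its opening step is our joining of
two paths, with the root in the role of $v$. It uses that step twice and then
compares depths, whereas we use it once and are finished. The saving comes from
measuring distance from a value that already lies in $E_d$, instead of from an
arbitrary root. Each of the other three needs a further fact about trees
(medians, leaves or separating edges), followed by an induction or a count. The
gain over the published proof is large. The gain over these four is a step or
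two, as they are short already.

\medskip
\noindent{\bf Remark.}
Every proof of Theorem~\ref{th:convex} proves the Helly property implicitly, so
quoting that property only moves the work elsewhere. To see this, let
$A_1,\ldots,A_l$ be pairwise intersecting subtrees of a finite tree with vertex
set $V$. Take a variable $x$ with domain $V$, variables $y_1,\ldots,y_l$ with a
domain $\{p,q\}$ disjoint from $V$, and the constraints ``$y_i=q$ implies
$x\in A_i$''. The extension sets are among $V$, $A_i$, $\{p\}$ and $\{p,q\}$,
which are all subtrees once the edge $pq$ is attached to the tree by a new
edge. The network is strongly $3$-consistent, since $y_i$ can always take $p$
and any two of the $A_i$ meet. Extending $(q,\ldots,q)$ to $x$ gives a vertex
common to all the $A_i$.

\section{Consistency and Weakly Tight Networks}
\label{sec:tight}

In this section, we reprove Theorems~2 and~6 of Zhang and Yap (2006).

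\subsection{From Local to Global Consistency}

\begin{definition}[Zhang \& Yap, 2006]
A constraint is \emph{properly $m$-tight} if each of its extension sets has at
most $m$ values. A network is \emph{weakly $m$-tight at level $k$} if, whenever
$|Y|\ge k$ and $x\notin Y$, some relevant constraint is properly $m$-tight.
\end{definition}

\begin{theorem}[Weak Tightness]
\label{th:tight}
Let $j=(m+1)(r-1)+1$. A network whose constraints have arity at most $r$ is
globally consistent if it is strongly $j$-consistent and weakly $m$-tight at
level $j$.
\end{theorem}

\noindent{\bf Proof.}
Suppose a consistent instantiation of $Y$ does not extend consistently to $x$.
Then $|Y|\ge j$, so some relevant constraint $c$ has $|E_c|\le m$. For each
$w\in E_c$, choose a relevant constraint $c_w$ that $w$ violates. No value
satisfies $c$ and all the $c_w$, contrary to $(*)$ with $t=m+1$.~\QED

\medskip
The idea of choosing one violated constraint per value comes from Dechter
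(1992) and van Beek and Dechter (1997). Applied inside $E_c$, it replaces the
induction and counting in the small set lemma of Zhang and Yap.

\subsection{The Number of Tight Constraints}

Zhang and Yap prove the next bound by modifying an extremal network in several
stages. A sum of squares is enough.

\begin{theorem}
\label{th:count}
Let a network on $n$ variables be weakly $m$-tight at level $2$ and have no
properly $m$-tight unary constraint. Then it has at least
$\binom n2-\lfloor 2n/3\rfloor$ properly $m$-tight binary or ternary
constraints.
\end{theorem}

\noindent{\bf Proof.}
Call a set of variables \emph{tight} if it is the scope of a properly $m$-tight
constraint. Form the graph whose edges are the pairs that are not tight, and
let $d_x$ be the degree of $x$. If $y$ and $z$ are distinct neighbours of $x$,
weak tightness with $Y=\{y,z\}$ forces $\{x,y,z\}$ to be tight. A triple arises
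in this way from at most three choices of $x$. So the number of tight pairs and
triples is at least
\[
\binom n2-\frac12\sum_x d_x+\frac13\sum_x\binom{d_x}{2}
=\binom n2-\frac{2n}{3}+\frac16\sum_x(d_x-2)^2
\ \ge\ \binom n2-\frac{2n}{3}.
\]
Since that number is an integer, the bound follows.~\QED

\medskip
The bound equals $n(n-1)/2-2\lfloor n/3\rfloor$ for $n\equiv0,1\pmod 3$ and
$(n-2)(3n-1)/6$ otherwise, which is the form given by Zhang and Yap. The
assumption on unary constraints is tacit in their proof. It cannot be dropped,
because a properly $m$-tight unary constraint on every variable makes a network
weakly $m$-tight with no other constraints at all.

\section{Tree Convexity Revisited}
\label{sec:revisited}

A network is \emph{strongly relationally path consistent} (van Beek \& Dechter,
1997) if the following holds for any one or two constraints whose scopes
contain a variable $x$: every consistent instantiation of their other variables
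has an extension to $x$ that satisfies them. Our proof also gives Theorem~9 of
Zhang and Yap (2006).

\begin{theorem}[Relational Tree Convexity]
A tree convex network is globally consistent if it is strongly relationally
path consistent.
\end{theorem}

\noindent{\bf Proof.}
Applied to the restrictions of $\bar a$, the hypothesis gives $(*)$ with $t=2$.
The proof of Theorem~\ref{th:convex} uses arity and local consistency in no
other way.~\QED

\section{Conclusion}
\label{sec:conclusion}

Under the hypotheses of the Tree Convexity theorem, the shortest move that
repairs one constraint on the new variable damages no other. This observation
proves the theorem. It also extends a consistent instantiation in one pass:
start from any value, and move to the nearest value allowed by each relevant
constraint in turn. The proof concerns one variable at a time and maximizes
only a number of constraints. It therefore remains valid if each variable has
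its own tree, or if the domains are infinite.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{1pt}}

\item Dechter, R. (1992). From local to global consistency.
\emph{Artificial Intelligence}, 55, 87--107.

\item Dress, A. W. M., \& Scharlau, R. (1987). Gated sets in metric spaces.
\emph{Aequationes Mathematicae}, 34, 112--120.

\item Enright, J., \& Rudnicki, P. (2008). Helly property for subtrees.
Mizar Mathematical Library, article HELLY.

\item Freuder, E. C. (1982). A sufficient condition for backtrack-free search.
\emph{Journal of the ACM}, 29, 24--32.

\item Goldman, A. J., \& Witzgall, C. J. (1970). A localization theorem for
optimal facility placement. \emph{Transportation Science}, 4, 406--409.

\item Golumbic, M. C. (1980). \emph{Algorithmic Graph Theory and Perfect
Graphs}. Academic Press.

\item Kong, S., Li, S., Li, Y., \& Long, Z. (2017). On tree-preserving
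constraints. \emph{Annals of Mathematics and Artificial Intelligence}, 81,
241--271.

\item Kong, S., Li, S., \& Sioutis, M. (2017). Exploring directional
path-consistency for solving constraint networks. arXiv:1708.05522.

\item Montanari, U. (1974). Networks of constraints: Fundamental properties and
applications to picture processing. \emph{Information Sciences}, 7, 95--132.

\item van Beek, P., \& Dechter, R. (1995). On the minimality and global
consistency of row-convex constraint networks. \emph{Journal of the ACM}, 42,
543--561.

\item van Beek, P., \& Dechter, R. (1997). Constraint tightness and looseness
versus local and global consistency. \emph{Journal of the ACM}, 44, 549--566.

\item van de Vel, M. L. J. (1993). \emph{Theory of Convex Structures}.
North-Holland.

\item Zhang, Y., \& Freuder, E. C. (2008). Properties of tree convex
constraints. \emph{Artificial Intelligence}, 172, 1605--1612.

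\item Zhang, Y., \& Yap, R. H. C. (2006). Set intersection and consistency in
constraint networks. \emph{Journal of Artificial Intelligence Research}, 27,
441--464. arXiv:1110.2203.

\end{list}

\end{document}
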